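# The exponent 1/3 for generic well posedness of optimal control problems with differentiable value function

Claude

*Autonomous unpublished manuscript*

We study free end point problems under additive $L^2$ perturbations of the state equation. The control region is compact and convex, the dynamics are affine in the control, and the cost is strictly convex in the control. Suppose that, for every initial time, the value function is differentiable in the initial state and the perturbation. Suppose also that the Hamiltonian $H(x,q)$ has $H_x$ locally Lipschitz in $x$ and $H_q$ locally $\beta$-Hölder in $q$. If $\beta>1/3$, the well posed perturbations form a dense $G_\delta$ set. For every $\beta<1/3$ there is an autonomous example, in sufficiently high dimension, whose value function is affine in the state and the perturbation, and which is ill posed for every initial state and every perturbation.

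## Introduction

Let $t\in[0,T]$, $x\in R^N$ and $p\in L^2=L^2(0,T;R^N)$. Problem $(t,x,p)$ is to minimize

$$I(u,t,x,p)=\int_t^T f(y,u)\,ds \tag{1}$$

over measurable $u:[0,T]\to U$, where

$$\dot y=g(y,u)+p,\qquad y(t)=x. \tag{2}$$

The infimum is $V(t,x,p)$. Our standing assumptions are:

$$\begin{aligned}&f,g,f_x,g_x\text{ are continuous on }R^N\times U,\quad U\text{ is compact and convex},\\&|g(x,u)|\le a_0(1+|x|),\quad g(x,\cdot)\text{ is affine},\quad f(x,\cdot)\text{ is strictly convex}.\end{aligned}\tag{3}$$

Following Zolezzi 1994, problem $(0,x,p)$ is *well posed* if it has exactly one optimal control, and $u_n$ tends to this control in $L^1$ whenever $(x_n,p_n)\to(x,p)$ and $I(u_n,0,x_n,p_n)-V(0,x_n,p_n)\to0$.

By (3), the maximum in

$$H(x,q)=\max\{q\cdot g(x,u)-f(x,u):u\in U\}\tag{4}$$

is attained at a single point $u^\star(x,q)$, which depends continuously on $(x,q)$. Hence $H\in C^1$, and $H_q=g(x,u^\star)$.

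Zolezzi 1994 deduces well posedness from differentiability of the value function. Theorem 3 there perturbs $x$, and section 3.2 proposes the embeddings by $t$ and by $p$. Apart from differentiability, just one hypothesis of that theorem does not follow from (3): an optimal control must be determined by the initial value of its adjoint state. Proposition 5 there secures this by requiring $u^\star,g,f_x,g_x$ to be Lipschitz, which makes $\nabla H$ Lipschitz.

We ask how much of this regularity can be given up if one is content with well posedness for generic $p$. We measure regularity by the following condition on bounded sets:

$$|H_x(x,q)-H_x(\tilde x,q)|\le C|x-\tilde x|,\qquad |H_q(x,q)-H_q(x,\tilde q)|\le C|q-\tilde q|^\beta. \tag{5}$$

For an open set $O\subset L^2$, the differentiability hypothesis is:

$$V(t,\cdot,\cdot)\text{ is Gâteaux differentiable on }R^N\times O\text{ for every }t. \tag{6}$$

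When the dimension is unrestricted, the threshold is $\beta=1/3$.

* If (3), (5), (6) hold with $\beta>1/3$, then for each $x$ the problem is well posed on a dense $G_\delta$ subset of $O$ (theorem 6).
* If $N\ge5$ and $\beta<(N-4)/(3N-4)$, there is a problem satisfying (3), (5), with $V$ affine in $(x,p)$, which has a continuum of optimal controls for every $t<T$, $x$ and $p$ (theorem 7).

Thus, below the threshold, no regularity of the value function guarantees even one well posed problem in the whole family.

Section 1 contains two results on differential equations. Section 2 applies them to optimal control. Section 3 compares them with earlier work, states what remains open, and gives examples.

The closest earlier results concern an equation $\dot y=b(t,y)+p$ with a fixed Hölder drift (Galeati, Gerencsér 2022 and Hess-Childs, Rowan 2026). Here the drift is $H_q(y,q(t))$, and the adjoint state $q$ depends on the whole of $p$, including its future. This is the main difficulty in theorem 6.

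## 1. Results on differential equations

Throughout, $J$ is a time interval of length $|J|$, and the positive constants $c,C$ may change from line to line. The first lemma is a known estimate for nonlinear Young equations (Catellier, Gubinelli 2016 and Galeati, Gubinelli 2020). We include its short proof.

**LEMMA 1.** *Let $\gamma>1/2$. Let $X:[t_1,t_2]\times R^N\to R^N$ be continuous, with $t_2-t_1\le T$, $X(t,0)=0$ and*

$$\Big|\int_J[X(t,z)-X(t,\tilde z)]\,dt\Big|\le L|J|^\gamma|z-\tilde z|$$

*for all $J,z,\tilde z$. Then every solution of $\dot z=X(t,z)$ satisfies $|z(t)|\le2\exp(CL^{1/\gamma})|z(t_1)|$, where $C=C(\gamma,T)$.*

PROOF. Work on an interval $[t_0,t_0+\tau]$, and let $[z]$ be the $\gamma$-Hölder seminorm of $z$ there. For $J=[a,a']$ consider $\int_JX(t,z(a))dt$. Replacing it by the sum of the same expressions for the two halves of $J$ changes it by at most $L[z]|J|^{2\gamma}$. Under repeated bisection these sums tend to $z(a')-z(a)$. Since $2\gamma>1$,

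$$|z(a')-z(a)|\le L|J|^\gamma|z(a)|+CL[z]|J|^{2\gamma}.$$

If $(C+1)L\tau^\gamma\le1/2$, we get $[z]\le2L|z(t_0)|$, so $|z|\le2|z(t_0)|$ on the interval. Now iterate. ■

**THEOREM 2.** *Let $H\in C^1(R^{2N})$ satisfy (5) with $\beta>1/3$. Given $\bar p\in L^2$ and $r,R>0$, there is $\nu\in L^2$, with $\|\nu\|<r$, having the following property. Let a constant vector $v$ and absolutely continuous curves $y,\tilde y,q$ on $[t_1,t_2]\subset[0,T]$ be bounded by $R$, and let*

$$\dot y=\bar p+\nu+v,\qquad \dot q=-H_x(y,q),\qquad \tfrac{d}{dt}(\tilde y-y)=H_q(\tilde y,q)-H_q(y,q).$$

*If $\tilde y(t_1)=y(t_1)$, then $\tilde y=y$.*

PROOF. *Step 1: decomposition of $H$.* We may take $\beta<1$. Multiply $H$ by a cutoff equal to 1 near $\{|x|,|q|\le R\}$, and extend periodically. Then $H$ is defined on a torus, and (5) holds globally. Put

$$\sigma=\frac2{1+\beta},\qquad \alpha=2-\sigma,\qquad \varepsilon=\frac{\alpha-1/2}2,\qquad\gamma=\frac{1+\varepsilon}2 .$$

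Thus $1<\sigma<3/2$ and $0<\varepsilon<1/4$. In this proof $s$ stands for $2^{-k}$.

Let $\kappa_k$ be a product of even mollifiers, at scale $s$ in $x$ and at scale $s^\sigma$ in $q$. By (5), $|H-H*\kappa_k|\le Cs^2$. Set $H^n=H*\kappa_n*\kappa_n$, $K_0=H^0$ and

$$K_k=H^k-H^{k-1}=(H*\kappa_k-H*\kappa_{k-1})*(\kappa_k+\kappa_{k-1}).$$

Differentiating the last factor gives

$$|\partial_x^i\partial_q^jK_k|\le Cs^{2-i-\sigma j},\qquad i+j\le3. \tag{7}$$

So $H=\sum K_k$ in $C^1$. Summing (7), and using (5) for increments in $x$, we get

$$|H_x-H^n_x|\le C2^{-n},\qquad |H^n_x(x,q)-H^n_x(\tilde x,\tilde q)|\le C(|x-\tilde x|+|q-\tilde q|^{1/\sigma}). \tag{8}$$

The matrices $A_k=\partial_x\partial_qK_k$ satisfy

$$|A_k|\le Cs^{\varepsilon-1/2},\qquad|\nabla A_k|\le Cs^{-2}. \tag{9}$$

Write $B_k(J)=s^\varepsilon|J|^{1/2}$. Taking a geometric mean with weights $1-\varepsilon$ and $\varepsilon$ shows that

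$$\min\{B_k(J),\,s^{-1/2}|J|\}\le s^{\varepsilon/4}|J|^\gamma. \tag{10}$$

*Step 2: a random perturbation.* Let $\xi_{k,i}\in R^N$, for $k,i\ge0$, have mutually independent components with density $e^{-|\xi|}/2$. Put

$$\nu(t)=\eta\sum_{k\ge0}2^{-\varepsilon k}\xi_{k,\lfloor2^kt\rfloor}.$$

Since $E\|\nu\|\le C\eta$, we can fix $\eta>0$ so that $\|\nu\|<r$ with positive probability. Fix $n$ and $v$, and consider on $[0,T]$ the system

$$\dot y=\bar p+\nu+v,\qquad\dot q=-H^n_x(y,q). \tag{11}$$

Let $(y(0),q(0))$ be uniform on the torus and independent of the $\xi_{k,i}$, and call the joint law $P$. We claim that, for every $k\le n$, $z\in R^N$, $J$ and $\lambda>0$,

$$P\Big(\Big|\int_JA_k(y+z,q)\,dt\Big|>\lambda B_k(J)\Big)\le Ce^{-c\lambda^2}, \tag{12}$$

with constants independent of $n,v,k,z,J$.

It is enough to treat one entry $A=\partial_{x_l}F$, where $F$ is a component of $\partial_qK_k$. Let $J_i=[is,(i+1)s)$ and $a=\eta s^{1+\varepsilon}$. On $J_{i+1}$ let $e(t)$ be the sign of the $l$-th component of $\xi_{k,i}$, and on $J_0$ let $e=0$. With all functions evaluated at $(y+z,q)$, write

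$$\int_JA\,dt=S+S',\qquad S=\int_J(A-eF/a)\,dt,\qquad S'=\int_JeF/a\,dt. \tag{13}$$

Both integrands are bounded by $Cs^{\varepsilon-1/2}$. So the contribution of each $J\cap J_{i+1}$ to $S$ or $S'$ is at most a number $c_i$, where $\sum c_i^2\le CB^2$ and $B=B_k(J)$. The contribution of $J_0$ is at most $CB$.

*The term $S$.* Let $\xi$ be the $l$-th component of $\xi_{k,i}$, and freeze all other random variables. Let $(\hat y,\hat q)$ be the solution with $\xi$ replaced by $0$. Then $q=\hat q$ until time $is$, and $y=\hat y+a\xi\mathbf e_l$ on $J_{i+1}$. By (8), the maximum $D$ of $|q-\hat q|$ on $J_i\cup J_{i+1}$ satisfies $D\le Cs(a|\xi|+D^{1/\sigma})$. Hence

$$D\le Cs^2(1+|\xi|).$$

By (7), replacing $q$ by $\hat q$ changes the integrand of $S$ on $J_{i+1}$ by at most

$$Cs^{\varepsilon-1/2-\sigma}D\le Cs^\varepsilon(1+|\xi|).$$

After this replacement the integrand has mean zero in $\xi$, because integration by parts gives $E\varphi'(\xi)=E[\varphi(\xi)\operatorname{sign}\xi]$.

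The contribution of $J_{i+1}$ does not involve $\xi_{k,j}$ for $j>i+1$. We may therefore apply the Azuma–Hoeffding bound to even and odd $i$ separately. This gives

$$Ee^{\lambda S}\le\exp(C|\lambda|B+C\lambda^2B^2),\qquad\lambda\in R. \tag{14}$$

*The term $S'$.* The time $T$ map of (11) is a diffeomorphism of the torus, with Jacobian

$$\Delta=\exp\Big(-\sum_{k\le n}\int_0^T\operatorname{tr}A_k(y,q)\,dt\Big).$$

Under the probability $dP'=\Delta\,dP$, the point $(y(T),q(T))$ is uniform and independent of the $\xi_{k,i}$, whose law is unchanged. Solving (11) backwards shows that, on $J_{i+1}$, the pair $(y,q)$ is a function of this final point, of the variables with first index other than $k$, and of the $\xi_{k,j}$ with $j>i$. So $S'$ is a sum of reverse martingale differences under $P'$, and

$$E'e^{\lambda S'}\le\exp(C\lambda^2B^2). \tag{15}$$

Now apply (13) to each term of $\log\Delta$, obtaining $\log\Delta=Y+Y'$. Since $\sum_kB_k([0,T])<\infty$, Hölder's inequality and (14), (15) give $Ee^{-Y}\le C$ and $E'e^{-2Y'}\le C$. For any event $\mathcal E$, two uses of the Cauchy–Schwarz inequality yield

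$$P(\mathcal E)=E\big[1_{\mathcal E}\Delta^{1/2}e^{-Y'/2}e^{-Y/2}\big]\le C\big(E'[1_{\mathcal E}e^{-Y'}]\big)^{1/2}\le CP'(\mathcal E)^{1/4}.$$

Thus $S/B$ and $S'/B$ both have Gaussian tails under $P$. This proves (12).

*Step 3: all solutions of (11).* Call the data $(v,y(0),q(0))$, with $|v|\le R$, *regular* if

$$\Big|\int_JA_k(y+z,q)\,dt\Big|\le M\sqrt n\,B_k(J)\qquad\text{for all }k\le n,\ z,\ J. \tag{16}$$

By (9), up to a change of $M$, it suffices to test $z$ in a grid of mesh $2^{-3n}$ and $J$ with end points in $2^{-n}\mathbb Z$. There are at most $C2^{Cn}$ such tests. By (12), for large fixed $M$ the irregular data have expected measure at most $C2^{-13Nn}$. Almost surely, therefore, their measure is $o(2^{-12Nn})$. Fix such an outcome with $\|\nu\|<r$. For large $n$, all data then lie within $2^{-4n}$ of regular data.

Along a solution satisfying (16), the estimates (9), (10) give

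$$\Big|\int_J\sum_{k\le n}A_k(y,q)\,dt\Big|\le C\sqrt n\,|J|^\gamma.$$

By lemma 1, for large $n$ the forward transition matrices of the linearized $q$-equation have norm at most

$$2\exp(Cn^{1/(2\gamma)})\le2^{n/4}. \tag{17}$$

Compare a regular solution with one whose data are within $2^{-4n}$. Their $y$-components differ by at most $C2^{-4n}$. By (8) and (9), the difference $\delta$ of their $q$-components solves the linearized equation up to an error $C2^{-4n}+C2^{2n}|\delta|^2$. As long as $|\delta|\le2^{-3n}$, variation of constants gives

$$|\delta|\le C2^{n/4-4n}<2^{-3n}.$$

So this bound holds on all of $[0,T]$. By (9), it follows that for large $n$ *every* solution of (11) with $|v|\le R$ satisfies (16) with $2M$ in place of $M$. Hence (17) holds along every such solution too.

*Step 4: conclusion.* Let $y,q$ be as in the statement, and let $\phi_{t,t'}$ be the flow of $\dot q=-H^n_x(y,q)$. By (8) and (17), for $t\le t'$,

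$$\Big|\frac d{dt}\phi_{t,t'}(q(t))\Big|\le C2^{-3n/4}.$$

Thus $(y,q)$ stays within $C2^{-3n/4}$ of a solution of (11). Taking $n=4k$ and using (9), (16), we obtain

$$\Big|\int_JA_k(y+z,q)\,dt\Big|\le C\sqrt{k+1}\,B_k(J)$$

for all $k$, $z$ and $J\subset[t_1,t_2]$. The finitely many small values of $k$ only affect $C$. By (9) and (10), these integrals sum over $k$ to at most $C|J|^\gamma$. Hence lemma 1 applies to

$$X(t,z)=H_q(y+z,q)-H_q(y,q),$$

and gives $\tilde y-y=0$. ■

**THEOREM 3.** *Let $d\ge3$ and $0<\alpha<1/2-1/d$. There is an $\alpha$-Hölder map $b:R\times R^{d+1}\to R^{d+1}$, with $|b|\le1$, having the following property. For every $t_0<0$, $x$ and $p\in L^1(t_0,0)$, the values $y(0)$ of the solutions of*

$$\dot y=b(t,y)+p,\qquad y(t_0)=x$$

*cover a nondegenerate cube.*

PROOF. *Construction.* Let $L=2d+3$, and call $[-1,0]$ the *slot* of level 0. Divide each slot of level $k$, of length $\tau_k=L^{-k}$, into $L$ equal consecutive intervals

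$$I_0,\ W_1,\ I_1,\ \dots,\ W_{d+1},\ I_{d+1}.$$

The $I_j$ are slots of level $k+1$, and the $W_j$ are *windows* of level $k$. The windows of all levels cover almost all of $[-1,0]$.

Choose an integer $K$ with $K^{d(1/2-\alpha)-1}>L^{1+\alpha}$, and put

$$M_k=K^{kd},\qquad r_k=K^{-(k-1)(d-1)},\qquad\ell_k=\tau_{k+1}/M_k.$$

Divide each window $W_j$ of level $k$ into $M_k$ cells of length $\ell_k$. Label the cells by the vectors $\xi\in\mathbb Z^{d+1}$ with $\xi_j=0$ and all other entries in $\{1,3,\dots,2K^k-1\}$. On the cell labelled $\xi$, set

$$b(t,y)=\ell_k^\alpha\,\chi(t)\sin(2\pi\xi\cdot y/r_{k+1})\,\mathbf e_j,$$

where $\chi$ is the tent function of height 1 on that cell. Put $b=0$ at all other times. Note that

$$2\pi|\xi|/r_{k+1}\le4\pi\sqrt d\,M_k. \tag{18}$$

On each cell, $b$ is bounded by $\ell_k^\alpha$, has Lipschitz constant at most $C\ell_k^{\alpha-1}$, and vanishes at the two end times. Hence $b$ is $\alpha$-Hölder.

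*One window.* Let $w$ be a primitive of $p$. The variable $z=y-w$ solves $\dot z=b(t,z+w)$. Across a window $W_j$ of level $k$, only $z_j$ changes. Its increment is

$$F_j(z)=\sum_\xi\operatorname{Im}\big(c_\xi e^{2\pi i\xi\cdot z/r_{k+1}}\big),\qquad c_\xi=\ell_k^\alpha\int_{\text{cell}}\chi\,e^{2\pi i\xi\cdot w/r_{k+1}}dt.$$

Suppose that $\int_{W_j}|p|\le1/(8\pi\sqrt d)$. By (18), the oscillations of the phases in these integrals add up to at most $M_k/2$. So on at least half of the cells the oscillation is at most 1, and there $|c_\xi|\ge\ell_k^{1+\alpha}/4$. Parseval's identity gives

$$\max|F_j|\ge\rho_k:=\tfrac18M_k^{1/2}\ell_k^{1+\alpha}.$$

The choice of $K$ makes $\rho_k/r_k\to\infty$, while $\rho_k\le\tau_k$. Hence $r_k\le\rho_k$ and $\sqrt{d+1}\,r_k\le\tau_k$ for all $k\ge k_0$, say.

The function $F_j$ changes sign when a coordinate other than $z_j$ is shifted by $r_{k+1}/2$. For $k\ge k_0$ it therefore takes every value in $[-r_k,r_k]$ on each closed coordinate cube of side $r_{k+1}$.

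*Steering.* Call a curve *$m$-admissible* if it is 1-Lipschitz and solves $\dot z=b(t,z+w)$ on the windows of level less than $m$ in its domain. Consider slots of level $k$, with $k_0\le k\le m$, on which $\int|p|\le1/(8\pi\sqrt d)$. We claim that on such a slot any two points $z_0$ and $z_0+h$, with $|h|_\infty\le r_k$, are joined by an $m$-admissible curve.

For $k=m$, use a segment. Suppose that the claim holds at level $k+1$. Put $P_j=z_0+\sum_{i\le j}h_i\mathbf e_i$. For $1\le j\le d+1$, choose $\zeta_j$ such that

$$|\zeta_j|_\infty\le r_{k+1}/2,\qquad F_j(P_{j-1}+\zeta_j)=h_j,$$

and set $\zeta_0=\zeta_{d+2}=0$. The equation carries $P_{j-1}+\zeta_j$ to $P_j+\zeta_j$ across $W_j$. The induction hypothesis carries $P_j+\zeta_j$ to $P_j+\zeta_{j+1}$ across $I_j$. Concatenating these pieces proves the claim.

Let $m\to\infty$. Ascoli's theorem gives a Lipschitz curve, with the same end points, which solves the equation on every window and hence almost everywhere. Finally, follow any solution from time $t_0$ to time $-\tau_k$, with $k$ large, and apply this to the slot $[-\tau_k,0]$. ■

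## 2. Optimal control

We assume (3) throughout this section. The first two lemmas adapt standard arguments to the presence of $p$.

**LEMMA 4.** *(a) Let $t_n\to t$, $x_n\to x$, $p_n\to p$ weakly, and $I(u_n,t_n,x_n,p_n)-V(t_n,x_n,p_n)\to0$. Then a subsequence of $u_n$ converges in $L^1(t,T)$ to an optimal control of $(t,x,p)$. Consequently optimal controls exist, well posedness is equivalent to uniqueness, and for fixed $x$ the well posed $p$ form a $G_\delta$ set.*

*(b) Every optimal pair $(y,u)$ has an adjoint state $q$ such that*

$$u=u^\star(y,q),\qquad\dot y=H_q(y,q)+p,\qquad\dot q=-H_x(y,q),\qquad q(T)=0. \tag{19}$$

*If $V(t,\cdot,\cdot)$ is Gâteaux differentiable at $(x,p)$, then $V_x=-q(t)$, and $V_p=-q$ on $[t,T]$.*

PROOF. (a) The primitives of $p_n$ converge uniformly. By Gronwall's lemma, $I(\cdot,t_n,x_n,p_n)\to I(\cdot,t,x,p)$ uniformly. So $V$ is continuous, and $u_n$ is a minimizing sequence for the limit problem.

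Pass to a weak limit $u$. Since $g$ is affine in the control, the states converge uniformly to the state $y$ of $u$. Weak lower semicontinuity shows that $u$ is optimal, and that

$$\int_t^T\Big[\tfrac12f(y,u_n)+\tfrac12f(y,u)-f\big(y,\tfrac12(u_n+u)\big)\Big]ds\to0.$$

By strict convexity and compactness, $u_n\to u$ in measure, hence in $L^1$.

It follows that the set of $p$ whose optimal controls have $L^1$ diameter less than $1/j$ is open. Intersecting over $j$ gives the last assertion.

(b) System (19) is the maximum principle. The gradient of $I(u,t,\cdot,\cdot)$ at $(x,p)$ is $-(q(t),q1_{[t,T]})$. The function $I(u,t,\cdot,\cdot)-V(t,\cdot,\cdot)$ has a minimum at that point, so the two gradients agree. ■

**LEMMA 5.** *Assume (6), and let $Q=-V_x$. For every closed ball $\mathcal B\subset O$ with its weak topology, $Q$ is continuous on $[0,T]\times R^N\times\mathcal B$. For $p\in O$, every solution of*

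$$\dot y=H_q(y,Q(t,y,p))+p,\qquad y(0)=x \tag{20}$$

*is an optimal state of $(0,x,p)$.*

PROOF. Continuity follows from lemma 4, since $L^1$ convergence of the controls implies convergence of the adjoint states.

Let $y$ solve (20). Put $u(t)=u^\star(y(t),Q(t,y(t),p))$ and

$$\varphi(t)=\int_0^tf(y,u)\,ds+V(t,y(t),p).$$

Fix $t<T$, and take an optimal pair $(\hat y,\hat u)$ of $(t,y(t),p)$. By lemma 4(b), $\hat u$ is continuous and $\hat u(t)=u(t)$. Hence $y(t+h)-\hat y(t+h)=o(h)$ as $h\downarrow0$.

The function $V$ is locally Lipschitz in $x$, uniformly in $t$. Dynamic programming along $\hat y$ therefore gives $\varphi(t+h)-\varphi(t)=o(h)$. So the continuous function $\varphi$ is constant, and $u$ is optimal. ■

**THEOREM 6.** *Assume (3), (6), and (5) with $\beta>1/3$. For every $x$, the set of $p\in O$ for which $(0,x,p)$ is well posed is a dense $G_\delta$ subset of $O$.*

PROOF. By lemma 4, it suffices to find a point with a unique optimal control in any closed ball $\mathcal B\subset O$. Let $\bar p$ be its centre and $2r$ its radius. We shall choose $p$ so that one optimal state has, piecewise, the form required by theorem 2.

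*Bounds.* Let $c_0$ bound $|x|+\int_0^T|p|$ on $\mathcal B$, and set $\Gamma(t)=a_0(1+c_0)e^{a_0t}$. Consider the curves with

$$y(0)=x,\qquad\dot y=\tilde p+G,\qquad\tilde p\in\mathcal B,\qquad|G|\le\Gamma.$$

They are equicontinuous, and satisfy $a_0(1+|y|)\le\Gamma$. For such $y$ and for $p\in\mathcal B$, the functions $t\mapsto H_q(y,Q(t,y,p))$ are thus bounded by $\Gamma$. By lemma 5 and weak compactness of $\mathcal B$, they have a common modulus of continuity $\omega$.

Let $R$ bound $\Gamma$, and all states and adjoint states of the problems $(0,x,p)$ with $p\in\mathcal B$. Take $\nu$ from theorem 2. Divide $[0,T]$ into $m$ equal intervals, where $\sqrt T\,\omega(T/m)<r$.

*A fixed point.* Let $\mathcal K\subset C([0,T];R^N)$ be the compact convex set of functions $G$ with $|G|\le\Gamma$ and modulus $\omega$. For $G\in\mathcal K$, let $\bar G$ equal, on each interval, the value of $G$ at its left end point. Put

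$$y_G(t)=x+\int_0^t(\bar p+\nu+\bar G)\,ds,\qquad p_G=\bar p+\nu+\bar G-G.$$

Then $p_G\in\mathcal B$ and $\dot y_G=G+p_G$. The map

$$G\mapsto H_q\big(y_G,Q(\cdot,y_G,p_G)\big)$$

is continuous from $\mathcal K$ into itself. By Schauder's theorem it has a fixed point $G$. Then $y=y_G$ solves (20) with $p=p_G$, so $y$ is optimal. Let $q$ be its adjoint state.

*Uniqueness.* Let $\tilde y$ be any optimal state for the same $p$. By (6) and lemma 4(b), its adjoint state is also $q$. By (19), the curves $y,\tilde y,q$ satisfy the equations of theorem 2 on each of the $m$ intervals, with $v=\bar G$. Applying that theorem on the intervals in succession gives $\tilde y=y$. Hence $u^\star(y,q)$ is the only optimal control. ■

The next result shows that the exponent cannot be lowered. We write $x=(x',x_N)$, and likewise for other vectors.

**THEOREM 7.** *Let $N\ge5$ and $0<\beta<(N-4)/(3N-4)$. Let $T=1$, $g(x,u)=u$ and $U=[-1,1]^N$. There is $f\in C^2(R^{2N})$, with bounded second derivatives, such that (3) holds and:*

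*(i) condition (5) holds, and $u^\star$ is $\beta$-Hölder in $(x,q)$;*

*(ii) the value function is*

$$V(t,x,p)=(1-t)x_N+\int_t^1(1-s)p_N(s)\,ds-\frac{(1-t)^3}6;$$

*(iii) every problem $(t,x,p)$ with $t<1$ has a continuum of optimal controls, all with the same adjoint state.*

*If (i) is not required, $f$ can be taken of class $C^\infty$.*

PROOF. Put $m=1+1/\beta$ and $d=N-2$. The bound on $\beta$ allows us to choose

$$2/m<\alpha<1/2-1/d.$$

Take $b$ from theorem 3, with Hölder constant $C_0$, and let $\eta_k=2^{-k}$. Mollifying $b$ at scale $c\eta_k^{1/\alpha}$ gives smooth maps $b^k$, with the same Hölder constant, such that

$$|b^k-b|\le\eta_k,\qquad|D^jb^k|\le C_j\eta_k^{1-j/\alpha}\quad(j\ge1).$$

Choose a smooth even convex function $\psi$ which vanishes on $[-1,1]$, has $\psi''>0$ elsewhere, and has bounded derivatives of every positive order. For $k\ge0$ and $i<N$, set

$$Z_{k,i}(x,u)=\big(u_i-b^k_i(u_N,x')\big)/\eta_k.$$

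With $\epsilon_k=\eta_k^m$ and $\lambda>0$ small, define

$$f(x,u)=x_N+\tfrac12u_N^2+\Lambda(x,u),\qquad\Lambda=\lambda\sum_{k,i}\epsilon_k\psi(Z_{k,i}).$$

Then $\Lambda\ge0$, with equality exactly when $u'=b(u_N,x')$. The control $u_N$ will serve as a clock. A state variable could not do so, since $p$ could stop it.

*Condition (3).* The derivatives of $\psi(Z_{k,i})$ of order $j\ge1$ are $O(\eta_k^{-j/\alpha})$. So $f\in C^2$, with bounded second derivatives. The Hessian of $Z_{k,i}$ involves only the variables $(u_N,x')$. For small $\lambda$, and any increment $\theta=(h,\zeta)$ of $(x,u)$, it follows that

$$D^2f[\theta,\theta]\ge\tfrac12\zeta_N^2-\tfrac12|h|^2+\lambda\sum_{k,i}\epsilon_k\psi''(Z_{k,i})(DZ_{k,i}\cdot\theta)^2. \tag{21}$$

We claim that, whenever $u$ and $u+\zeta$ lie in $U$,

$$D:=\big(f_u(x,u+\zeta)-f_u(x,u)\big)\cdot\zeta\ge c|\zeta|^m. \tag{22}$$

By (21), $D\ge\zeta_N^2/2$. This gives $D\ge c|\zeta_i|^m$ for $i=N$, and also for each $i<N$ with $|\zeta_i|\le2C_0|\zeta_N|^\alpha$.

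For any other $i$, each of the functions $u_i-b_i$ and $u_i-b_i^k$ changes by at least $|\zeta_i|/2$ along the segment from $u$ to $u+\zeta$. Let $\mu$ be the maximum of $|u_i-b_i|$ on this segment, so that $|\zeta_i|/4\le\mu\le2$. Choose $k$ with $4\eta_k\le\mu<8\eta_k$. Then $|\zeta_i|<32\eta_k$, and $3\le|Z_{k,i}|\le9$ at the maximum point.

The range of $Z_{k,i}$ on the segment therefore contains an interval of length $|\zeta_i|/(32\eta_k)$ inside $\{2\le|z|\le10\}$. On that set $\psi''\ge c$. By (21) and the Cauchy–Schwarz inequality,

$$D\ge c\,\epsilon_k\zeta_i^2/\eta_k^2\ge c|\zeta_i|^m.$$

This proves (22), and hence strict convexity.

*Property (i).* Let $\zeta=u^\star(\tilde x,\tilde q)-u^\star(x,q)$. Adding the variational inequalities for the two maximizers, and using (22), gives

$$c|\zeta|^m\le\big(|q-\tilde q|+C|x-\tilde x|\big)|\zeta|.$$

So $H_q=u^\star$ is Hölder with exponent $1/(m-1)=\beta$.

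By (21), $f+|x|^2/4$ is jointly convex. Minimizing over $u$ shows that $|x|^2/4-H(x,q)$ is convex in $x$. Since $f_{xx}$ is bounded, $H+C|x|^2$ is also convex in $x$. Thus $H_x$ is Lipschitz in $x$, uniformly in $q$.

*Properties (ii) and (iii).* Integrating $y_N$ by parts shows that $I(u,t,x,p)$ equals the expression in (ii) plus

$$\int_t^1\Big[\tfrac12(u_N+1-s)^2+\Lambda(y,u)\Big]ds.$$

This integral is nonnegative. It vanishes exactly when

$$u_N(s)=s-1,\qquad u'(s)=b(s-1,y'(s))\qquad\text{a.e.}$$

Such controls take values in $U$. They correspond to the solutions of $\frac{d}{ds}y'=b(s-1,y')+p'$ with $y'(t)=x'$, and theorem 3 provides a continuum of these. Along each of them $\Lambda_x=0$, so the adjoint state is $q(s)=(s-1)\mathbf e_N$.

Finally, take $\epsilon_k=2^{-k^2}$ instead. Then $f\in C^\infty$, the proof of (22) still gives $D>0$ for $\zeta\ne0$, and (ii), (iii) are unchanged. ■

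## 3. Remarks and examples

### 3.1. Comparison with earlier work

For $p=0$, the problem of theorem 7 satisfies every hypothesis of Zolezzi 1994, theorem 3, except its condition (16). It also satisfies the hypotheses of proposition 5 there, except that $u^\star$ is Hölder instead of Lipschitz. So that condition cannot be dropped, even for an affine value function. Passing to the embeddings by the initial time and by the dynamics does not help.

For Hamiltonians of class $C^{1,1}$, the equivalence of differentiability and uniqueness is classical (Cannarsa, Frankowska 1991 and Cannarsa, Sinestrari 2004). A minimum time problem in which it fails appears in L. V. Nguyen 2017, example 2. The genericity theorems of Ioffe, Zaslavski 2000 and Domínguez Corella, Wachsmuth 2023 allow the cost to be perturbed. Those of Bressan, Mazzola, Nguyen 2025 concern smooth, uniformly convex Lagrangians.

For a fixed drift that is $\alpha$-Hölder with $\alpha>1/2$, theorem 1.4 of Galeati, Gerencsér 2022 gives almost sure uniqueness under a suitable Gaussian forcing in $L^2$. It can be used here when $V$ is affine, since the adjoint state is then independent of $p$. Our threshold corresponds to theirs through $\alpha=2\beta/(1+\beta)$. Theorem 6 allows the adjoint state to depend on $p$.

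In the opposite direction, corollary 1.10 of Hess-Childs, Rowan 2026 gives, for each $\alpha<1/2$, a random planar field with almost sure nonuniqueness for each fixed, sufficiently regular driving path. There the exceptional event depends on the path, whereas theorem 7 needs one field for all $p$. Alternating shears and square root cancellation are features of their construction too.

Several other ideas are borrowed. The splitting (13) adapts the forward and backward martingale method of Lyons, Zheng 1988. Passing from estimates on a flow to uniqueness among all solutions follows the strategy of Davie 2007 and Shaposhnikov 2016. The term $\Lambda$ is a smoothed substitute for the Lagrangian $|u-b(x)|^2$ of Mañé 1992.

### 3.2. What is not proved

The exponent $1/3$ is shown to be optimal only when the dimension is unrestricted. We do not determine the best exponent for a fixed $N$, or settle the case $\beta=1/3$. We also do not know whether (6) can be removed from theorem 6.

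### 3.3. Examples

(a) For no $\beta<1$ can theorem 6 be extended to all $p$. In theorem 7, the proofs of (3), (i) and (ii) use only that $|b|\le1$ and that $b$ is $\alpha$-Hölder with $2\beta/(1+\beta)<\alpha<1$. Take $N=2$ and $b(t,x')=\min\{|x'|,1\}^\alpha$. Then (5) and (6) hold, but problem $(0,0,0)$ has infinitely many optimal controls.

(b) Let $g=u$, let $f$ have bounded second derivatives, and let $f+C|x|^2$ be convex. Suppose that (22) holds for some $m\ge2$. The proof of (i) gives (5) with $\beta=1/(m-1)$. In this class, (6) implies generic well posedness if $m<4$, while theorem 7 gives a counterexample for every $m>4$. Thus quartic growth of the cost in the control is the borderline.
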